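\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\CVaR}{\operatorname{CVaR}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Learning Risk-averse Model Predictive Control with Necessary and Sufficient Conditions for Exponential Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Lin, Zhou and Zhang gave sufficient conditions for the stability of Bayesian risk-averse Model Predictive Control (MPC), one of which is consistency of the posterior in closed loop. We replace these conditions by one that is necessary and sufficient for exponential risk-averse stability. We consider nonlinear systems with finitely many candidate models, each assessed by its own nested coherent risk measure, with outer integrals used where measurability is not available. We assume that the risk of a chosen gauge of the state grows by at most a bounded factor per step, up to an offset. First, we show that prescribed decay rates can be beaten by some learning controller exactly when every Calder\'on product of the candidate risk measures has a suitable control Lyapunov function. Second, we construct an MPC scheme that beats these rates whenever any controller does. It optimizes the input together with the likelihood used in the next update, and it needs no identifiability, excitation or transition densities. Third, we show that the ordinary posterior cannot play this role: on a two-model system with nested conditional value at risk, our scheme is stable and the posterior is always consistent, yet every deterministic feedback of time, state and posterior is unstable. The characterization extends to totally bounded model families and, without the offset, to countable ones.
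\end{abstract}

\section{Introduction}

Model Predictive Control (MPC) plans with a model, and in many applications that model has to be learned while the controller is running. A risk-averse designer wants more from such a loop than convergence on typical runs. The rare runs on which the data are misleading must also be kept under control, because a risk measure gives them extra weight.

For a fixed ambiguity set, Lyapunov conditions for risk-averse MPC are known \cite{Sopasakis,Singh}. Li, Lin, Zhou and Zhang \cite{Li} introduced risk-averse asymptotic stability (RAAS) and let the ambiguity set shrink with a Bayesian posterior. Their main result \cite[Theorem VI.1]{Li} asserts stability when the costs satisfy comparison bounds, the true model satisfies a terminal descent condition, and conditions for Bayesian consistency hold along the closed-loop trajectory. As they point out, the last hypothesis depends on the controller being analyzed.

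Most other guarantees for learning controllers are also sufficient conditions. Schuurmans and Patrinos \cite{Schuurmans} obtain mean-square stability of distributionally robust MPC for Markov jump systems. The results of \cite{Siriya,Muehlebach} for nonlinear systems use excitation. Zhang, Wahlberg and Zhang \cite{Zhang} prove almost sure time-averaged stability without persistent excitation, and K\"ohler \cite{Kohler} bounds the cumulative tracking error of certainty-equivalent MPC. Necessary and sufficient conditions are known for mean-square adaptive stabilization of jump linear systems under distinguishability assumptions \cite{Xue,Guo}. Minimax adaptive control of linear systems leads to Bellman inequalities on an enlarged state \cite{Rantzer21,Rantzer26}. We know of no exact condition for stabilization by learning under nested coherent risk.

This paper gives one. Between the one-step risk measures $\gamma_1,\dots,\gamma_m$ of the candidate models we interpolate a family $\gamma_\lambda$, indexed by the probability simplex. Each $\gamma_\lambda$ defines a control problem on the original state space in which nothing is unknown. Let $\rho(\lambda)$ be its optimal decay rate. Under a one-step growth bound, a single controller can make the risk decay at a rate below $r_j\le1$ under each model $j$ if and only if
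\[
\rho(\lambda)<r_1^{\lambda_1}\cdots r_m^{\lambda_m}\qquad\text{for every }\lambda .
\]
For $r_j=1$, the vertices of the simplex give a descent condition of the kind used in \cite{Li}. The other points take the place of consistency.

Our contributions, all under the growth bound, are the following.
\begin{itemize}
\item[(i)] \textit{Exact stability conditions}: We prove the above equivalence for finitely many models with arbitrary ambiguity sets (Theorem \ref{thm:main}).
\item[(ii)] \textit{An MPC scheme that attains them}: Whenever the condition holds, a sub-optimal MPC scheme with a long enough horizon and slow enough learning achieves the rates. Its model weights are frozen over the horizon.
\item[(iii)] \textit{Insufficiency of the posterior}: We give a system on which this scheme succeeds, while every deterministic feedback of time, state, posterior and a shrinking credible set fails (Theorem \ref{thm:posterior}).
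\item[(iv)] \textit{Infinite parameter spaces}: We extend the characterization to totally bounded families and, when there is no noise offset, to countable families (Theorems \ref{thm:compact} and \ref{thm:countable}).
\end{itemize}

Several tools are borrowed. The interpolation is Calder\'on's product of function lattices \cite{Calderon}, and its dual form is due to Lozanovskii \cite{Lozanovskii}. Learning from least favorable distributions goes back to robust testing \cite{Huber}. Checking a vector objective one direction at a time is Blackwell's idea \cite{Blackwell}. Our update is exponential weighting \cite{Freund} with a fixed-share step \cite{Herbster}, and can be read as a loss-based Bayes rule \cite{Bissiri}. The horizon estimate is relaxed dynamic programming (DP) \cite{Grune}.

Our setting is narrower than that of \cite{Li} in some respects. We treat exponential decay of a freely chosen gauge, whereas \cite{Li} allows arbitrary comparison functions. We also need the growth bound, and we impose no terminal constraint. Policies are not required to be measurable in general. We give a measurable implementation for finitely many models under the expectation and the conditional value at risk (CVaR).

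Sections \ref{sec:background} and \ref{sec:problem} fix the setting. Section \ref{sec:learning} introduces the mixtures and the learning rule, and Section \ref{sec:mpc} the associated control problems. Section \ref{sec:main} states the main results. Section \ref{sec:examples} gives two examples, and Section \ref{sec:conclusion} concludes. The theorems are proved in the appendices.

\section{Background}\label{sec:background}

\subsection{Risk Maps}

Under the usual regularity conditions, a coherent risk measure is a worst-case expectation \cite{Shapiro}. We take this form as the definition. Let $\X\subseteq\mathbb{R}^d$ be a Borel set, and let $\U(x)\neq\emptyset$ be the set of inputs allowed at $x$. A \textit{risk map} is
\[
\gamma[V](x,u):=\sup_{Q\in\A(x,u)}\int V\,dQ,\qquad V:\X\to[0,\infty),
\]
where $\A(x,u)$ is a nonempty set of probability distributions for the next state. As in \cite[Part I]{Bertsekas}, the integral is an outer integral if $V$ is not measurable. A risk map is monotone, subadditive and positively homogeneous, and $\gamma[1]=1$.

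For a transition kernel $P$, the set $\A=\{Q:Q\le P/\alpha\}$ gives $\CVaR^\alpha$, and $\alpha=1$ gives the expectation. The operator of \cite{Li} arises when $\A$ consists of the transition laws of a set of parameters.

\section{Problem Formulation}\label{sec:problem}

The system is $x_{k+1}=f(x_k,u_k,w_k,\theta)$, and its state is observed. Until Subsection \ref{subsec:infinite}, $\theta$ belongs to $\Theta=\{1,\dots,m\}$. Model $j$ enters only through a risk map $\gamma_j$, with ambiguity sets $\A_j(x,u)$. The controller knows these maps, but not which one is in force.

Fix a \textit{gauge} $h:\X\to[0,\infty)$, such as $|x|^p$, and an \textit{offset} $b\ge0$. Put $H:=h+b$. The choice $b=0$ suits noise that vanishes at the origin, and $b>0$ suits persistent noise. Let $\V$ be the set of functions $V$ with $0\le V\le cH$ for some constant $c$.

\begin{assumption}[One-step Growth]\label{ass:growth}
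There is $M\ge1$ such that $\gamma_j[H](x,u)\le MH(x)$ for all $j$, $x$ and $u\in\U(x)$.
\end{assumption}

This assumption is in force throughout. A \textit{policy} $\boldsymbol\mu$ is a sequence of maps $u_k=\mu_k(x_{0:k})\in\U(x_k)$. Its nested risk \cite{Ruszczynski} at time $n$ under model $j$ is $R_j(x,n):=Z^j_0(x)$, where
\begin{equation}\label{eq:nested}
Z^j_n(x_{0:n})=h(x_n),\qquad Z^j_k(x_{0:k})=\gamma_j[Z^j_{k+1}(x_{0:k},\cdot)](x_k,u_k).
\end{equation}
Note that $Z^j_k\le M^{n-k}H(x_k)$.

\begin{definition}[Exponential RAAS]
Let $r\in(0,1]^m$. A policy is \textbf{exponentially RAAS at rates below $r$} if there are $C<\infty$ and $\vartheta\in(0,1)$ such that
\begin{equation}\label{eq:raas}
R_j(x,n)\le C\big((\vartheta r_j)^n h(x)+b\big)\qquad\text{for all }j,x,n.
\end{equation}
For $r=(1,\dots,1)$ we simply call it exponentially RAAS.
\end{definition}

\noindent\textbf{Remark 1.} Suppose a policy satisfies \eqref{eq:raas} from every time and history onward. Taking $n=1$ shows that all inputs it uses obey the growth bound with $M=C+1$. For stability that is uniform in the initial time, Assumption \ref{ass:growth} therefore only removes inputs that cannot be used.

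\noindent\textbf{Remark 2.} For horizons $N\ge2$, conditions (i) and (ii) of \cite[Theorem VI.1]{Li} force the optimally controlled state to stay at the origin once it is there. This is not compatible with the positive density of \cite[Assumption IV.1]{Li}. For that reason we allow both degenerate kernels and an offset.

\section{Risk-averse Learning}\label{sec:learning}

We first define the risk map that corresponds to being undecided between models, and then a rule for updating the model weights. Let $\Delta$ be the probability simplex in $\mathbb{R}^m$. For $\lambda\in\Delta$, write $J=\{j:\lambda_j>0\}$ and $r^\lambda=\prod_j r_j^{\lambda_j}$. Products with exponents $\lambda_j$ run over $J$.

\subsection{Mixtures of Risk Maps}

\begin{definition}[Calder\'on Mixture]
For $\lambda\in\Delta$ and $V\in\V$, let
\begin{equation}\label{eq:mix}
\gamma_\lambda[V](x,u):=\inf\Big\{\max_{j\in J}\gamma_j[V_j](x,u)\;:\;V\le\prod_jV_j^{\lambda_j}\text{ on }\X\Big\},
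\end{equation}
where the functions $V_j:\X\to[0,\infty)$ satisfy $\gamma_j[V_j](x,u)<\infty$.
\end{definition}

The factor $V_j$ is the future cost to be incurred if model $j$ is true. The controller may let it be large on outcomes that carry little risk under model $j$, and so reduce the cost of those outcomes under the other models.

\begin{proposition}[Basic Properties]\label{prop:basic}
The value of \eqref{eq:mix} does not change if the maximum is replaced by $\sum_{j\in J}\lambda_j\gamma_j[V_j]$ or by $\prod_j\gamma_j[V_j]^{\lambda_j}$. The map $\gamma_\lambda$ is monotone, positively homogeneous and subadditive, and
\begin{equation}\label{eq:prod}
\gamma_\lambda[V]\le\prod_j\gamma_j[V]^{\lambda_j}.
\end{equation}
\end{proposition}

\begin{proof}
The product is at most the sum, which is at most the maximum. Conversely, let $a_j=\gamma_j[V_j]+\epsilon$ with $\epsilon>0$, and multiply $V_j$ by $a_j^{-1}\prod_ia_i^{\lambda_i}$. This preserves the constraint and makes the maximum at most $\prod_ia_i^{\lambda_i}$. Now let $\epsilon\to0$.

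Monotonicity and homogeneity are immediate. Subadditivity follows from $\prod V_j^{\lambda_j}+\prod(V'_j)^{\lambda_j}\le\prod(V_j+V'_j)^{\lambda_j}$. The choice $V_j=V$ gives \eqref{eq:prod}.
\end{proof}

The next statement is the finite-dimensional case of Lozanovskii's duality \cite{Lozanovskii}.

\begin{proposition}[Dual Form]\label{prop:dual}
Suppose the sets $\A_j(x,u)$ are compact and convex, and all their members are supported on one finite set $Y$. Then
\[
\gamma_\lambda[V](x,u)=\max_{Q_j\in\A_j(x,u)}\ \sum_{y\in Y}V(y)\prod_jQ_j(y)^{\lambda_j}.
\]
\end{proposition}

\begin{proof}
H\"older's inequality gives ``$\ge$''. For the converse, take $V_j=Ve^{\sigma_j}$ with $\ip{\lambda}{\sigma(y)}=0$ for all $y$. The sum form of \eqref{eq:mix} gives
\[
\gamma_\lambda[V]\le\inf_\sigma\max_{(Q_j)}\sum_{y\in Y}V(y)\sum_{j}\lambda_jQ_j(y)e^{\sigma_j(y)}.
\]
The expression is convex in $\sigma$ and linear in $(Q_j)$, so the minimax theorem \cite{Sion} lets us exchange the two operations. For each $y$, the infimum of the inner sum is $\prod_jQ_j(y)^{\lambda_j}$.
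\end{proof}

\noindent\textbf{Remark.} For fixed positive $Q_j$, the best $\sigma_j$ is $-\log Q_j$ up to a term common to all $j$. Without risk aversion, one thus finds ordinary likelihoods and the products familiar from hypothesis testing \cite{Chernoff}. With risk aversion, the relevant likelihoods belong to least favorable distributions, which depend on $\lambda$ and on the cost $V$. This is why our controller will choose them.

\subsection{Sequential Learning from Scores}

Fix $L>0$, a learning rate $\eta\in(0,\frac12]$, and a prior $\pi_0\in\Delta$ with positive entries. A \textit{score} is a map $s:\X\to[0,L]^m$, chosen before the next state $y$ is seen. Once $y$ is observed, the weights $\pi$ become
\begin{equation}\label{eq:update}
\pi^+(j)=(1-\eta^2)\frac{\pi(j)e^{-\eta s_j(y)}}{\sum_i\pi(i)e^{-\eta s_i(y)}}+\eta^2\pi_0(j).
\end{equation}

\begin{proposition}[One Learning Step]\label{prop:step}
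If $\pi$ has positive entries, then $\pi^+\ge\eta^2\pi_0$, $\|\pi^+-\pi\|_1\le2\eta(L+1)$, and
\[
\pi^+(j)^{-1/\eta}\le e^{\eta(2+L^2/2)}\,\pi(j)^{-1/\eta}\,e^{s_j(y)-\ip{\pi}{s(y)}}.
\]
\end{proposition}

\begin{proof}
The first claim is clear. The denominator $S$ in \eqref{eq:update} is at most one, so $\pi^+\ge(1-\eta^2-\eta L)\pi$. This gives the second claim. For the third, the inequality $e^{-t}\le1-t+t^2/2$ for $t\ge0$ yields $S^{1/\eta}\le e^{-\ip{\pi}{s(y)}+\eta L^2/2}$. Drop the last term of \eqref{eq:update} and use $(1-\eta^2)^{-1/\eta}\le e^{2\eta}$.
\end{proof}

\section{Risk-averse MPC and Stability for Fixed Weights}\label{sec:mpc}

\subsection{Dynamic Programming with Scores}

Fix target rates $r\in(0,1]^m$. We use a stage cost and a terminal cost that satisfy, after enlarging $M$ if necessary,
\begin{equation}\label{eq:costs}
h(x)\le l(x,u)\le MH(x),\qquad 0\le V_f\le MH.
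\end{equation}
For instance, $l=h$ and $V_f=0$ are allowed. Define
\begin{equation}\label{eq:Gamma}
\Gamma_\lambda[V](x,u):=\inf_{s:\X\to[0,L]^m}\ \max_{1\le j\le m}\ r_j^{-1}\gamma_j\big[Ve^{s_j-\ip{\lambda}{s}}\big](x,u).
\end{equation}
The objective is convex in $s$. The MPC value functions are $V^*_0(\cdot,\lambda)=V_f$ and
\begin{equation}\label{eq:dp}
V^*_{i+1}(x,\lambda)=\inf_{u\in\U(x)}\big\{l(x,u)+\Gamma_\lambda[V^*_i(\cdot,\lambda)](x,u)\big\}.
\end{equation}
The weights $\lambda$ do not change along the recursion, so the DP runs on $\X$ alone.

\subsection{Decay Rate of a Mixture}

\begin{definition}[Mixture Rate]
Let $W^\lambda_0=h$ and $W^\lambda_{n+1}(x)=\inf_{u\in\U(x)}\gamma_\lambda[W_n^\lambda](x,u)$. The \textbf{rate} of the mixture $\lambda$ is
\[
\rho(\lambda):=\inf\{t>0:\ W_n^\lambda\le t^nh+Db\text{ for some }n\ge1\text{ and }D<\infty\}.
\]
\end{definition}

\begin{proposition}[Two Bounds]\label{prop:bounds}
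Let $\lambda\in\Delta$.
\begin{itemize}
\item[(i)] Every policy satisfies $W_n^\lambda(x)\le\prod_jR_j(x,n)^{\lambda_j}$.
\item[(ii)] If $V\in\V$, $V\ge h$, and $\inf_u\gamma_\lambda[V]\le tV+Db$ for some $t>0$ and $D<\infty$, then $\rho(\lambda)\le t$.
\end{itemize}
\end{proposition}

\begin{proof}
For (i), we show $W^\lambda_{n-k}(x_k)\le\prod_jZ_k^j(x_{0:k})^{\lambda_j}$ by backward induction. Equality holds at $k=n$. If the claim holds at $k+1$, the functions $V_j=Z^j_{k+1}(x_{0:k},\cdot)$ are feasible in \eqref{eq:mix} for $V=W^\lambda_{n-k-1}$. The input $u_k$ is the same under all models, so the product form gives the claim at $k$.

For (ii), induction gives $W_n^\lambda\le t^nV+D_nb$ with finite $D_n$. If $V\le cH$, then $\rho(\lambda)\le c^{1/n}t$ for every $n$.
\end{proof}

\section{Learning Risk-averse Model Predictive Control}\label{sec:main}

\subsection{Control Policy}

At state $x$ with weights $\pi$, call a pair $(u,s)$ of an input and a score \textit{acceptable} if
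\begin{equation}\label{eq:accept}
l(x,u)+\max_j r_j^{-1}\gamma_j\big[V^*_{N-1}(\cdot,\pi)e^{s_j-\ip{\pi}{s}}\big](x,u)\le V_N^*(x,\pi)+\tfrac12H(x).
\end{equation}
This covers optimal and sub-optimal solutions. Acceptable pairs exist when $H(x)>0$ by the definition of the infimum. When $H(x)=0$, the left side is zero for every pair.

\begin{algorithm}[ht]
\caption{Learning Risk-averse MPC}\label{alg}
Choose $r$, $L$, $N$, $\eta$ and a positive prior $\pi_0$\\
\For{$k=0,1,2,\dots$}{
Find an acceptable pair $(u_k,s)$ at $(x_k,\pi_k)$\\
Apply $u_k$ and observe $y=x_{k+1}$\\
Compute $\pi_{k+1}$ from $\pi_k$ and $s(y)$ by \eqref{eq:update}
}
\end{algorithm}

\subsection{Necessary and Sufficient Stability Conditions}

\begin{theorem}[Learning Risk-averse MPC Stability Conditions]\label{thm:main}
Let $\gamma_1,\dots,\gamma_m$ satisfy Assumption \ref{ass:growth}, let the costs satisfy \eqref{eq:costs}, and let $r\in(0,1]^m$. The following are equivalent.
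\begin{itemize}
\item[(i)] Some policy is exponentially RAAS at rates below $r$.
\item[(ii)] $\rho(\lambda)<r^\lambda$ for every $\lambda\in\Delta$.
\item[(iii)] For every $\lambda\in\Delta$ there are $V_\lambda\in\V$ with $V_\lambda\ge h$, and $D_\lambda<\infty$, such that
\[
\inf_{u\in\U(x)}\frac{\gamma_\lambda[V_\lambda](x,u)}{r^\lambda}-V_\lambda(x)\le-h(x)+D_\lambda b\qquad\text{for all }x.
\]
\item[(iv)] There are $L_0$ and $N_0$ with the following property. For all $L\ge L_0$ and $N\ge N_0$ there is $\eta_0>0$ such that, for $\eta\le\eta_0$, every policy generated by Algorithm \ref{alg} is exponentially RAAS at rates below $r$.
\end{itemize}
In (iv), the bound \eqref{eq:raas} holds with the same constants from every time and history onward.
\end{theorem}

\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

\noindent\textbf{Remark 1.} If $\rho(\lambda)<1$ for all $\lambda$, the infimum of the rates achievable under all models at once is $\sup_\lambda\rho(\lambda)$. Condition (iii) concerns the models only and makes no reference to a closed-loop trajectory. The functions $V_\lambda$ and their inputs need not be related for different $\lambda$, and the algorithm does not use them.

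\noindent\textbf{Remark 2.} For homogeneous systems, the restriction to exponential decay costs nothing. Let $\X$ be a cone, $h=|x|^p$ and $b=0$. Suppose that, for all $a>0$, $\U(ax)=a\U(x)$ and $\A_j(ax,au)$ is the image of $\A_j(x,u)$ under $y\mapsto ay$. Then $W_n^\lambda$ is homogeneous of degree $p$. If some policy has $R_j(x,n)\le\beta(|x|,n)$ for all $j$, with $\beta\in\mathcal{KL}$, Proposition \ref{prop:bounds} gives $W_n^\lambda\le\beta(1,n)h$. Hence $\rho(\lambda)<1$.

\noindent\textbf{Remark 3.} Measurability is automatic when every state and input have countably many successors. For CVaR and expectation under Borel kernels, Appendix \ref{app:meas} shows that Algorithm \ref{alg} has a universally measurable implementation. If moreover $b=0$, then \eqref{eq:raas} gives $\sum_n\mathbb{E}[h(x_n)]<\infty$, so $h(x_n)\to0$ with probability one.

Theorem \ref{thm:main} also yields a test that can be checked one model at a time. Its price is a higher moment.

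\begin{corollary}[Model-wise Conditions]\label{cor:moment}
Let Assumption \ref{ass:growth} hold. Suppose there are $t\in(0,1)$, $c<\infty$ and functions $F_1,\dots,F_m$ with
\[
h^m\le F_j\le cH^m,\qquad\inf_u\gamma_j[F_j]\le tF_j+cb^m.
\]
Then $\rho(\lambda)\le t^{1/m}$ for all $\lambda$. In particular, Algorithm \ref{alg} can be tuned to be exponentially RAAS in the gauge $h$.
\end{corollary}

\begin{proof}
Given $\lambda$, choose $j$ with $\lambda_j\ge1/m$, and let $V=F_j^{1/m}$. Take $V_j=V^{1/\lambda_j}$ and $V_i=1$ for $i\ne j$. The product form and Jensen's inequality give
\[
\gamma_\lambda[V]\le\gamma_j[V^{1/\lambda_j}]^{\lambda_j}\le\gamma_j[F_j]^{1/m}.
\]
Thus $\inf_u\gamma_\lambda[V]\le t^{1/m}V+c^{1/m}b$, and Proposition \ref{prop:bounds}(ii) applies.
\end{proof}

Subsection \ref{subsec:guess} shows that the exponent $m$ cannot be lowered.

\subsection{Insufficiency of the Bayesian Posterior}

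One may ask whether the optimized scores can be replaced by ordinary likelihoods. Let $\hat\pi_k$ be the ordinary posterior. Call a policy \textit{posterior-based} if, for some deterministic maps $\kappa_k$ and $G_k$,
\[
u_k=\kappa_k(x_k,\hat\pi_k,A_k),\qquad\emptyset\ne A_k=G_k(\hat\pi_k,A_{k-1})\subseteq A_{k-1},\qquad A_{-1}=\Theta.
\]
This class contains every deterministic feedback of time, state and posterior, including those that first temper the posterior. It also contains the optimal policy of \cite{Li}, for every credible level, horizon and cost.

\begin{theorem}[Insufficiency of the Posterior]\label{thm:posterior}
There is a two-model system satisfying Assumption \ref{ass:growth}, with risk maps $\CVaR^{1/10}$, $h=|x|$ and $b=0$, and an initial state with $|x_0|=1$, such that for every positive prior:
\begin{itemize}
\item[(i)] under every policy, $\hat\pi_k$ converges to the point mass at the true model with probability one;
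\item[(ii)] Algorithm \ref{alg} can be tuned to be exponentially RAAS;
\item[(iii)] every posterior-based policy has $\max_jR_j(x_0,5n)\ge\frac{5}{41}\left(\frac54\right)^n$ for all $n$.
\end{itemize}
\end{theorem}

\begin{proof}
The system is described in Subsection \ref{subsec:signals} and analyzed in Appendix \ref{app:posterior}.
\end{proof}

\subsection{Infinite Parameter Spaces}\label{subsec:infinite}

Now let $\Theta$ be any set, with risk maps $\gamma_\theta$. A finite cover of $\Theta$ by nonempty cells $\Theta_1,\dots,\Theta_m$ gives the risk maps $\gamma_j:=\sup_{\theta\in\Theta_j}\gamma_\theta$, and Theorem \ref{thm:main} applies to them. Call it a \textit{$\delta$-cover} if
\[
|\gamma_\theta[V](x,u)-\gamma_{\theta'}[V](x,u)|\le\delta H(x)
\]
for all $x$, $u\in\U(x)$, $0\le V\le H$, and all $\theta,\theta'$ in a common cell. The family is \textit{totally bounded} if it has a $\delta$-cover for every $\delta>0$.

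\begin{theorem}[Totally Bounded Families]\label{thm:compact}
Let the family be totally bounded and satisfy Assumption \ref{ass:growth} with a common $M$. Let $r\in(0,1]$ be a common target rate. Some policy satisfies \eqref{eq:raas} for all $\theta$, with $C$ and $\vartheta$ independent of $\theta$, if and only if some finite cover has $\rho(\lambda)<r$ for all $\lambda$. In that case every $\delta$-cover with small enough $\delta$ has this property, and Algorithm \ref{alg} on its cells can be tuned to be such a policy.
\end{theorem}

For the countable parameter spaces considered in \cite{Li}, total boundedness can be dropped if the constant may depend on the model.

\begin{theorem}[Countable Families]\label{thm:countable}
Let $\Theta=\{1,2,\dots\}$ and $b=0$, and let each $\gamma_j$ satisfy Assumption \ref{ass:growth} with its own constant $M_j$. Let $\bar\rho$ be the supremum of $\rho(\lambda)$ over finitely supported $\lambda$, and let $t\in(0,1)$. If $t>\bar\rho$, there are a policy and constants $C_j$ with $R_j(x,n)\le C_jt^nh(x)$ for all $j,x,n$. If $t<\bar\rho$, there is no such policy.
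\end{theorem}

Families with additive noise need not be totally bounded, but covers still give a sufficient condition. In the following setting it is enough that each model can be stabilized on its own, as is familiar from supervisory control \cite{Hespanha}.

\begin{corollary}[Additive Noise]\label{cor:additive}
Let $x_{k+1}=f(x_k,u_k,\theta)+w_k$ on $\mathbb{R}^d$, with $\Theta$ a compact metric space, $h=|x|^p$, $p\ge1$ and $b=1$. Let $\gamma_\theta$ be the worst-case expectation over a fixed set of laws of $w$ with uniformly bounded $p$-th moments. Suppose that
\begin{itemize}
\item[(i)] $f(x,u,\theta)/(1+|x|)$ is bounded, and is continuous in $\theta$ uniformly over $x$ and $u\in\U(x)$;
\item[(ii)] for each $\theta$ there are a Lipschitz function $v_\theta(x)\ge|x|$ and constants $t_\theta\in(0,1)$, $c_\theta\ge0$ with $\inf_uv_\theta(f(x,u,\theta))\le t_\theta v_\theta(x)+c_\theta$.
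\end{itemize}
Then Algorithm \ref{alg}, on a suitable finite cover, can be tuned to be exponentially RAAS uniformly in $\theta$.
\end{corollary}

The three results of this subsection are proved in Appendix \ref{app:infinite}.

\section{Examples}\label{sec:examples}

Both examples are treated analytically, since their behavior is decided by rare events.

\subsection{Strong and Weak Signals}\label{subsec:signals}

Let $\Theta=\U=\{+1,-1\}$. The states are $ye_z\in\mathbb{R}^8$, where $y\ge0$ and the unit vectors carry the labels $0$, $(1,\pm1)$, $(2,\pm1)$, $(3,\pm1)$ and $4$. The origin is absorbing. For $y>0$ the system moves in rounds of five steps.
\begin{itemize}
\item \textit{Strong signal.} From $ye_0$ it moves to $ye_{(1,\xi)}$, where $\xi=-\theta$ with probability $1/82$.
\item \textit{Two weak signals.} For $i=1,2$, from $ye_{(i,\cdot)}$ it moves to $ye_{(i+1,\zeta)}$, where $\zeta=-\theta$ with probability $1/10$.
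\item \textit{Pause.} From $ye_{(3,\cdot)}$ it moves to $ye_4$.
\item \textit{Decision.} From $ye_4$ it moves to $10ye_0$ surely if $u\ne\theta$. If $u=\theta$, it moves there with probability $1/640$, and to the origin otherwise.
\end{itemize}

The strong signal has likelihood ratio $81$ and each weak signal has likelihood ratio $9$. Two weak signals can therefore cancel a strong one in the posterior. Under $\CVaR^{1/10}$, the risk of a weak-signal step is the maximum over its two outcomes, whichever model is true. The cancellation thus receives full weight, and a posterior-based controller loses the information it needs. Algorithm \ref{alg} is free to ignore the weak signals.

\subsection{Consistency Without Stability}\label{subsec:guess}

Let $\X=[0,\infty)$, $\Theta=\U=\{1,\dots,m\}$, $h(x)=x$ and $b=0$, and let the risk maps be expectations. Fix $a>1$ and $\epsilon\in(0,1)$. If $u\ne\theta$, the next state is $ax$. If $u=\theta$, it is $ax$ with probability $\epsilon$ and $0$ otherwise. Proposition \ref{prop:dual} gives $\gamma_\lambda[h](x,u)=a\epsilon^{\lambda_u}x$, so
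\[
W_n^\lambda=\big(a\epsilon^{\max_j\lambda_j}\big)^nh,\qquad\max_\lambda\rho(\lambda)=a\epsilon^{1/m}.
\]
A known model has rate $a^q\epsilon$ in the gauge $x^q$. For $0<q<m$, choose $a^{-m}<\epsilon<a^{-q}$. Each model is then stabilizable in the $q$-th moment, but no policy keeps the first moment bounded under all of them. The exponent in Corollary \ref{cor:moment} is therefore sharp.

Now take $m=2$, $a=4$, $\epsilon=1/8$, $l=x$, $V_f=2x$ and $x_0>0$. Conditions (i)--(iii) of \cite[Theorem VI.1]{Li} hold for either true parameter, with terminal set $\X$. The posterior is consistent under every policy. Indeed, reaching the origin reveals $\theta$. On almost every other run, all but finitely many inputs are wrong, and each wrong input multiplies the odds of the true model by $8$.

Nevertheless, Proposition \ref{prop:bounds}(i) gives $\max_j\mathbb{E}_j[x_n]\ge2^{n/2}x_0$ for every policy. Consistency and those three conditions thus cannot by themselves give stability in the mean. The example does not rule out almost sure convergence.

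\section{Conclusion and Future Work}\label{sec:conclusion}

For finitely many models with bounded one-step growth, exponential risk-averse stabilization by learning is possible exactly when every Calder\'on mixture of the risk maps is stabilizable. An MPC scheme that chooses its own likelihoods attains this limit, and feedback of the ordinary posterior in general does not.

Several questions remain open. Our bound on the overshoot contains the factor $(\eta^2\pi_0(j))^{-1/\eta}$, and we have not tried to optimize it. We also give no complexity bound for the recursion \eqref{eq:dp}. Exact conditions for sub-exponential decay and for model-dependent state constraints are left for future work.

\appendices

\section{Proof of Theorem \ref{thm:main} (Learning Risk-averse MPC Stability Conditions)}\label{app:main}

Put $g_j=\gamma_j/r_j$, $g_\lambda=\gamma_\lambda/r^\lambda$ and $w_n^\lambda=W_n^\lambda/(r^\lambda)^n$. The rescaling argument of Proposition \ref{prop:basic} shows that $g_\lambda$ is given by \eqref{eq:mix} with $g_j$ in place of $\gamma_j$. Also, $w^\lambda_{n+1}=\inf_ug_\lambda[w^\lambda_n]$. Replace $M$ by $M/\min_jr_j$, so that $g_j[H]\le MH$ and $g_j[1]\le M$. Then $g_\lambda[H]\le MH$ and $w_n^\lambda\le M^nH$.

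The operator $\Gamma_\lambda$ is monotone, positively homogeneous and nonincreasing in $L$. For $V\in\V$ and $D\ge0$, its definition gives
\begin{gather}
g_\lambda[V]\le\Gamma_\lambda[V]\le\max_jg_j[V],\qquad\Gamma_\lambda[V+Db]\le\Gamma_\lambda[V]+Me^LDb,\label{eq:G1}\\
\Gamma_{\lambda'}[V]\le e^{L\|\lambda-\lambda'\|_1}\,\Gamma_\lambda[V].\label{eq:G2}
\end{gather}
In particular, every $V_i^*(\cdot,\lambda)$ lies in $\V$.

We write $F\lesssim G$ if $F\le G+Db$ for a finite constant $D$. This constant may depend on $L$ and on the number of DP steps, but not on the state, input, score or weights that are varying. No multiplicative constant is hidden, and for $b=0$ the relation is just $\le$. Both $g_\lambda$ and $\Gamma_\lambda$ preserve it.

We need three lemmas. The first shows that bounded scores lose little, even near the boundary of the simplex and for mutually singular models.

\begin{lemma}[Bounded Scores]\label{lem:trunc}
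For each $\lambda\in\Delta$ and $\delta\in(0,1]$ there are $L_1$ and a neighborhood $O$ of $\lambda$ in $\Delta$ such that
\[
\Gamma_{\lambda'}[V](x,u)\le g_\lambda[V](x,u)+\delta aH(x)
\]
for all $x$ and $u$, whenever $L\ge L_1$, $\lambda'\in O$ and $0\le V\le aH$.
\end{lemma}

\begin{proof}
By homogeneity, take $a=1$. If $H(x)=0$, the left side vanishes, so assume $H(x)>0$. Let
\[
\epsilon=\frac{\delta}{2(1+M)},\qquad B=\log\frac1\epsilon,\qquad\lambda_{\min}=\min_{j\in J}\lambda_j,\qquad L_1=B+\frac{B}{\lambda_{\min}}.
\]
Choose $(V_j)_{j\in J}$ with $V\le\prod_jV_j^{\lambda_j}$ and $g_j[V_j]\le g_\lambda[V]+\epsilon H(x)$ at $(x,u)$. Set $V_j=0$ for $j\notin J$.

Where $V(y)=0$, let $\sigma(y)=0$. Elsewhere, let $\sigma_j(y)$ be $\log(V_j(y)/V(y))$ clipped to $[-B,B/\lambda_{\min}]$, with $\log0=-\infty$. We claim that $\ip{\lambda}{\sigma(y)}\ge0$. If no coordinate in $J$ is clipped from above, this follows from $V\le\prod_jV_j^{\lambda_j}$. Otherwise, that coordinate contributes at least $B$, and the others together contribute at least $-B$.

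The score $s_j=\sigma_j+B$ takes values in $[0,L_1]$ and satisfies
\[
Ve^{s_j-\ip{\lambda}{s}}\le Ve^{\sigma_j}\le V_j+\epsilon V\qquad(1\le j\le m).
\]
For $L=L_1$ it follows that $\Gamma_\lambda[V]\le g_\lambda[V]+\epsilon(1+M)H=g_\lambda[V]+\delta H/2$.

Let $O=\{\lambda':M(e^{L_1\|\lambda-\lambda'\|_1}-1)<\delta/2\}$. Since $\Gamma_\lambda[V]\le MH$, inequality \eqref{eq:G2} gives the claim on $O$ for $L=L_1$. Increasing $L$ can only decrease $\Gamma_{\lambda'}$.
\end{proof}

\begin{lemma}[Uniform Bound on the Value Functions]\label{lem:upper}
Under condition (ii), there are $L_0$ and $c\ge2$ such that $V_i^*(\cdot,\lambda)\lesssim ch$ for all $i\ge0$, $\lambda\in\Delta$ and $L\ge L_0$.
\end{lemma}

\begin{proof}
Fix $\lambda$ and write $w_i=w_i^\lambda$. By (ii), $w_{n_1}\lesssim\kappa h$ for some $n_1\ge1$ and $\kappa<1$. Iteration gives $w_{kn_1}\lesssim\kappa^kh$, so $w_n\lesssim h/4$ for some $n\ge1$. Choose $\delta\in(0,1]$ with $(M+\delta)^n-M^n\le1/4$, and take $L_1$ and $O$ from Lemma \ref{lem:trunc}.

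Let $L\ge L_1$ and $\lambda'\in O$. Define $TV=\inf_u\{l+\Gamma_{\lambda'}[V]\}$ and $A=2M\sum_{k<n}(M+\delta)^k$. We claim that
\[
T^i(Ah)\le Aw_i+a_iH,\qquad a_i:=A\big((M+\delta)^i-M^i\big)+M\sum_{k<i}(M+\delta)^k.
\]
This holds for $i=0$. Suppose it holds for $i$. Since $Aw_i+a_iH\le(AM^i+a_i)H$, Lemma \ref{lem:trunc} and the subadditivity of $g_\lambda$ give
\[
l+\Gamma_{\lambda'}[Aw_i+a_iH]\le Ag_\lambda[w_i]+\big(M+Ma_i+\delta(AM^i+a_i)\big)H=Ag_\lambda[w_i]+a_{i+1}H.
\]
Taking the infimum over $u$ proves the claim for $i+1$.

We have $a_n\le A/4+A/2$, and hence $T^n(Ah)\lesssim Ah$. Also $V_f\lesssim Ah$. For $k\ge0$ and $0\le i<n$, it follows that
\[
V^*_{kn+i}(\cdot,\lambda')\lesssim T^i(Ah)\lesssim(AM^n+a_n)h.
\]
The last coefficient does not depend on $k$, $i$, $L$ or $\lambda'\in O$. Finitely many such neighborhoods cover the compact set $\Delta$. Take the largest $L_1$ and the largest coefficient.
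\end{proof}

\begin{lemma}[Descent for Fixed Weights]\label{lem:descent}
Under condition (ii), there is $N_0$ such that, for $L\ge L_0$, $N\ge N_0$ and $\pi\in\Delta$, every acceptable pair satisfies
\begin{equation}\label{eq:descent}
g_j\big[V_N^*(\cdot,\pi)e^{s_j-\ip{\pi}{s}}\big](x,u)\lesssim\Big(1-\frac1{4c}\Big)V_N^*(x,\pi)\qquad(1\le j\le m).
\end{equation}
\end{lemma}

\begin{proof}
We omit the argument $\pi$ and put $q=1-1/c$. Following \cite{Grune}, we first show that
\begin{equation}\label{eq:relaxed}
V^*_{i+1}\lesssim(1+cq^i)V^*_i\qquad(i\ge1).
\end{equation}
For $i=1$ we have $1+cq=c$ and $V_2^*\lesssim ch\le cV_1^*$. Suppose \eqref{eq:relaxed} holds for $i$, and let $\epsilon=cq^i$. Since $l\ge h$,
\[
l+\Gamma_\pi[V^*_{i+1}]\lesssim l+(1+\epsilon)\Gamma_\pi[V^*_i]\le(1+\epsilon)\big(l+\Gamma_\pi[V^*_i]\big)-\epsilon h.
\]
Take the infimum over $u$ and use $V^*_{i+1}\lesssim ch$. This gives $V^*_{i+2}\lesssim(1+\epsilon q)V^*_{i+1}$, which completes the induction.

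Choose $N_0\ge2$ with $cq^{N_0-1}\le1/(4c)$. By \eqref{eq:accept} and Lemma \ref{lem:upper},
\[
g_j\big[V^*_{N-1}e^{s_j-\ip{\pi}{s}}\big]\lesssim V_N^*-\frac h2\lesssim\Big(1-\frac1{2c}\Big)V_N^*.
\]
Now apply \eqref{eq:relaxed} with $i=N-1$, noting that $e^{s_j-\ip{\pi}{s}}\le e^L$. The result follows from $(1+\frac1{4c})(1-\frac1{2c})\le1-\frac1{4c}$.
\end{proof}

We can now prove the theorem.

\begin{proof}
\textit{(ii) implies (iv).} Take $L\ge L_0$ and $N\ge N_0$, and put
\[
K=2+\frac{L^2}2+2NL(L+1),\qquad\eta_0=\frac1{8cK},\qquad\vartheta=e^{-1/(8c)}.
\]
Let $\eta\le\eta_0$. All weights produced by the algorithm satisfy $\pi\ge\eta^2\pi_0$. For such weights, we show that
\[
\Phi_j(x,\pi):=\pi(j)^{-1/\eta}\,V_N^*(x,\pi)
\]
is a Lyapunov function for the closed loop under model $j$.

\noindent\textbf{Lower Bound for $\Phi_j$.} We have $\Phi_j\ge V_N^*\ge h$.

\noindent\textbf{Upper Bound for $\Phi_j$.} By Lemma \ref{lem:upper}, $\Phi_j\le(\eta^2\pi_0(j))^{-1/\eta}(ch+Db)$ for some $D$.

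\noindent\textbf{Descent of $\Phi_j$.} Induction in \eqref{eq:dp}, using \eqref{eq:G2}, gives
\[
V_N^*(\cdot,\lambda')\le e^{NL\|\lambda-\lambda'\|_1}V_N^*(\cdot,\lambda)\qquad\text{for all }\lambda,\lambda'\in\Delta.
\]
Let $\pi^+_y$ denote the updated weights when the next state is $y$. Proposition \ref{prop:step} then gives, for every $y$,
\[
\Phi_j(y,\pi^+_y)\le e^{\eta K}\,\pi(j)^{-1/\eta}\,V_N^*(y,\pi)\,e^{s_j(y)-\ip{\pi}{s(y)}}.
\]
Apply $\gamma_j=r_jg_j$ and use \eqref{eq:descent}. Since $e^{\eta K}(1-\frac1{4c})\le\vartheta$ and $\pi(j)^{-1/\eta}$ is bounded, there is a constant $D'$ with
\[
\gamma_j\big[y\mapsto\Phi_j(y,\pi_y^+)\big](x,u)\le\vartheta r_j\Phi_j(x,\pi)+D'b.
\]
Backward induction in \eqref{eq:nested}, starting from the lower bound, now yields
\[
Z_k^j\le(\vartheta r_j)^{n-k}\Phi_j(x_k,\pi_k)+D'b\sum_{i<n-k}\vartheta^i.
\]
Together with the upper bound, this proves \eqref{eq:raas} from every time and history onward.

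\textit{(iv) implies (i)}, because acceptable pairs always exist.

\textit{(i) implies (ii).} Let $D_n=(\vartheta\min_jr_j)^{-n}$. Then \eqref{eq:raas} gives $R_j(x,n)\le C(\vartheta r_j)^n(h(x)+D_nb)$. By Proposition \ref{prop:bounds}(i), $W_n^\lambda\le C(\vartheta r^\lambda)^n(h+D_nb)$. Letting $n\to\infty$ in the definition of $\rho$ gives $\rho(\lambda)\le\vartheta r^\lambda<r^\lambda$.

\textit{(ii) implies (iii).} Lemma \ref{lem:descent} with $\pi=\lambda$, together with \eqref{eq:G1} and $V_N^*\ge h$, gives $\inf_ug_\lambda[V_N^*]\lesssim V_N^*-h/(4c)$. Take $V_\lambda=4cV_N^*(\cdot,\lambda)$.

\textit{(iii) implies (ii).} Choose $a>1$ with $V_\lambda\le aH$. Then $\inf_ug_\lambda[V_\lambda]\lesssim(1-1/a)V_\lambda$, and Proposition \ref{prop:bounds}(ii) gives $\rho(\lambda)\le(1-1/a)r^\lambda$.
\end{proof}

\section{Proof of Theorem \ref{thm:posterior} (Insufficiency of the Posterior)}\label{app:posterior}

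We use the system of Subsection \ref{subsec:signals} with $x_0=e_0$. Assumption \ref{ass:growth} holds with $M=10$. The ambiguity sets $\{Q:Q\le10P\}$ have the following form.
\begin{itemize}
\item At the strong signal, the probability of $\xi=-\theta$ ranges over $[0,5/41]$. The risk is thus at least the smaller of the two successor values, and at least $5/41$ times either value.
\item At a weak signal, the risk is the larger of the two successor values.
\item At the decision, a function $V$ with $V(0)=0$ has risk $V(10ye_0)/64$ if $u=\theta$, and $V(10ye_0)$ otherwise.
\end{itemize}

\begin{proof}
\noindent\textbf{Consistency.} A transition to the origin is possible only if $u=\theta$, so it reveals $\theta$. Each correct decision causes such a transition with probability $639/640$. On almost every run that avoids the origin, there are therefore only finitely many correct decisions. Wrong decisions increase the posterior odds of the true model. The signals add to its log-odds independent, identically distributed increments with positive mean, one per round. By the strong law of large numbers, the log-odds tend to infinity.

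\noindent\textbf{Stability of Algorithm \ref{alg}.} Fix $\lambda$ and let $t=\max(\lambda_{+1},\lambda_{-1})$. Consider functions $V(ye_z)=y\,\omega(z)$, where $\omega(z)$ depends only on the position of $z$ in the round. By \eqref{eq:prod}, the operator $\inf_u\gamma_\lambda$ multiplies the coefficient at the next position by at most $1$ at each of the first four steps. At the decision, choosing the model with the larger weight gives a factor of at most $10\cdot64^{-t}$. If $t\ge2/3$, the product of the five factors is at most $10/16$.

If $t\le2/3$, we improve the factor of the strong signal. Take
\[
V_\theta(ye_{(1,\xi)})=8^{-\theta\xi\lambda_{-\theta}}\,V(ye_{(1,\xi)}),
\]
and $V_\theta=V$ at all other states. Then $\prod_\theta V_\theta^{\lambda_\theta}=V$. Put $a=\lambda_{-\theta}\in[\frac13,\frac23]$. Since $5/41<1/8$, the factor under model $\theta$ is at most $\frac78\,8^{-a}+\frac18\,8^a$. This convex function of $a$ has the values $11/16$ and $23/32$ at the endpoints, so it is below $3/4$. As $t\ge1/2$, the product of the five factors is at most $\frac34\cdot\frac{10}8=\frac{15}{16}$.

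Any five consecutive steps contain each position once. Hence $W_5^\lambda\le\frac{15}{16}h$ for every $\lambda$, and Theorem \ref{thm:main} applies.

\noindent\textbf{Instability of Posterior-based Policies.} Fix such a policy and the final time $5n$. The values $Z_k^\theta$ in \eqref{eq:nested} depend on the history only through $(x_k,\hat\pi_k,A_k)$. Put $Y_k=(Z_k^{+1}Z_k^{-1})^{1/2}$. Let $c(A)=1$ if $A$ is a singleton, and $c(\Theta)=5/41$. We claim that, on every possible history with $x_k=ye_0$ and $y>0$ at time $k=5(n-i)$,
\begin{equation}\label{eq:claim}
Y_k\ge c(A_k)\,(5/4)^i\,y.
\end{equation}
This is clear for $i=0$. Suppose it holds for $i-1$. At time $k+4$ the input is correct under exactly one model. Since $c$ does not decrease when the set shrinks, every history at that time satisfies
\begin{equation}\label{eq:decision}
Y_{k+4}\ge\tfrac18\,c(A_{k+4})\,(5/4)^{i-1}\,10y=c(A_{k+4})\,(5/4)^i\,y.
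\end{equation}

Consider the two signal sequences $(\xi,-\xi,-\xi)$, $\xi=\pm1$. Both lead to $x_{k+4}=ye_4$ and $\hat\pi_{k+4}=\hat\pi_k$. Let $Z^\theta(\xi)$ be the corresponding value of $Z_{k+4}^\theta$. The weak steps take maxima, so the value after the strong signal $\xi$ is at least $Z^\theta(\xi)$.

If neither sequence changes $A_k$, then $Z^\theta(+1)=Z^\theta(-1)$. In that case $Z_k^\theta$ is at least this common value, for both $\theta$, and \eqref{eq:decision} gives \eqref{eq:claim}. Otherwise $A_k=\Theta$, and one sequence $\xi$ shrinks it to a singleton. Then $Z_k^\theta\ge\frac5{41}Z^\theta(\xi)$ for both $\theta$, and \eqref{eq:decision} again gives \eqref{eq:claim}. Taking $i=n$ proves (iii).
\end{proof}

\section{Proofs for Infinite Parameter Spaces}\label{app:infinite}

\begin{proof}[Proof of Theorem \ref{thm:compact}]
The nested risk of a cell dominates that of each of its members. Sufficiency therefore follows from Theorem \ref{thm:main}.

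Conversely, take a policy that satisfies \eqref{eq:raas} uniformly. Choose $n\ge1$ with $C\vartheta^n\le1/4$. Put $\epsilon_i=(M+\delta)^i-M^i$, and let $\delta$ be so small that $\epsilon_n\le r^n/4$. Take any $\delta$-cover and any $\theta\in\Theta_j$. Then
\[
Z_k^j\le Z_k^\theta+\epsilon_{n-k}H(x_k).
\]
Indeed, suppose this holds at $k+1$, and let $i=n-k-1$. Since $Z^\theta_{k+1}+\epsilon_iH\le(M^i+\epsilon_i)H$, the definition of a $\delta$-cover gives
\[
Z_k^j\le Z_k^\theta+\big(M\epsilon_i+\delta(M^i+\epsilon_i)\big)H(x_k)=Z_k^\theta+\epsilon_{i+1}H(x_k).
\]
Thus $R_j(x,n)\le r^nh(x)/2+(C+1)b$ for every cell. By Proposition \ref{prop:bounds}(i), $\rho(\lambda)\le2^{-1/n}r<r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:countable}]
If such a policy exists, Proposition \ref{prop:bounds}(i) gives $\rho(\lambda)\le t$ for every finitely supported $\lambda$. Hence $\bar\rho\le t$.

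Now let $\bar\rho<t_1<t$. For each $m$, Theorem \ref{thm:main} provides a policy $\boldsymbol\mu^m$ and a constant $B_m\ge1$ with $R_j(x,n)\le B_mt_1^nh(x)$ for $j\le m$. Choose $T_m\ge1$ with $B_{m+1}t_1^{T_m}\le t^{T_m}$. Run $\boldsymbol\mu^1$ for $T_1$ steps, then start $\boldsymbol\mu^2$ afresh for $T_2$ steps, and so on.

Let $\tau_m=T_1+\dots+T_{m-1}$. For $m\ge j$ and $\tau_m\le n\le\tau_{m+1}$, monotonicity and homogeneity give
\[
R_j(x,n)\le M_j^{\tau_j}\Big(\prod_{i=j}^{m-1}B_it_1^{T_i}\Big)B_mt_1^{n-\tau_m}h(x)\le M_j^{\tau_j}B_j\,t^{n-\tau_j}h(x).
\]
For $n<\tau_j$ we have $R_j(x,n)\le M_j^nh(x)$. So $C_j=B_j(M_j/t)^{\tau_j}$ suffices.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:additive}]
Let $\Lambda_\theta$ be the Lipschitz constant of $v_\theta$, and choose $\delta_\theta>0$ with $t_\theta+2\Lambda_\theta\delta_\theta<1$. By (i) and compactness, there is a finite cover with centers $\theta_j$ such that
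\[
|f(x,u,\theta)-f(x,u,\theta_j)|\le\delta_{\theta_j}(1+|x|)\qquad(\theta\in\Theta_j).
\]
Its cell maps satisfy Assumption \ref{ass:growth}, by (i) and the moment bound.

Fix $\lambda$ and $j\in J$. Write $v,t,\Lambda,\delta$ for the data of $\theta_j$, and let $V=v^p$. Then $V\in\V$ and $V\ge h$. The constants $c_i$ below do not depend on $x$. Given $x$, choose $u$ with $v(f(x,u,\theta_j))\le tv(x)+c_{\theta_j}+1$, and let
\[
E=\{y:\ |y-f(x,u,\theta_j)|>2\delta(1+|x|)\}.
\]
Outside $E$ we have $v(y)\le(t+2\Lambda\delta)v(x)+c_1$. Hence $V(y)\le t'V(x)+c_2$ there, for some $t'<1$ independent of $x$.

If $\theta\in\Theta_j$ and $y=f(x,u,\theta)+w\in E$, then $|w|>\delta(1+|x|)$. By (i), this gives $V(y)\le c_3|w|^p$, so $\gamma_j[V1_E]\le c_4$. Subadditivity and \eqref{eq:prod} yield
\[
\gamma_\lambda[V](x,u)\le t'V(x)+c_2+c_5H(x)^{1-\lambda_j}.
\]
Since $\lambda_j>0$, the last term is at most $\frac{1-t'}2V(x)+c_6$. Proposition \ref{prop:bounds}(ii) gives $\rho(\lambda)<1$, and Theorem \ref{thm:main} applies.
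\end{proof}

\section{Measurable Implementation}\label{app:meas}

\begin{proposition}
Let the inputs lie in a Borel space, and let $h$, $l$, $V_f$ and $\{(x,u):u\in\U(x)\}$ be Borel. Let each $\gamma_j$, $1\le j\le m$, be $\CVaR^\alpha$ under a Borel kernel $P_j$, with $\alpha\in(0,1]$. Then acceptable pairs can be chosen as a universally measurable function of $(x,\pi)$, with scores from a countable family of Borel functions.
\end{proposition}

\begin{proof}
Let $\mathcal S$ consist of the scores that are simple over a fixed countable algebra generating the Borel sets and whose values are rational multiples of $L$. Fix $(x,u,\lambda)$ and a universally measurable $V\in\V$. Put $\nu=m^{-1}\sum_jP_j(\cdot|x,u)$.

Given any score $s$, let $\sigma_j^*$ be a minimal $\nu$-measurable majorant of $\sigma_j=s_j-\ip{\lambda}{s}$. Every distribution in the ambiguity sets is dominated by $\nu$, so $\gamma_j[Ve^{\sigma_j}]=\gamma_j[Ve^{\sigma_j^*}]$ \cite[Section 1.2]{Vaart}. Moreover, $\ip{\lambda}{\sigma^*}\ge0$ and $\sigma_i^*\le\sigma_j^*+L$ almost everywhere. After a change on a null set, $s_j^*=\sigma_j^*-\min_i\sigma_i^*$ is therefore a Borel score that does at least as well as $s$ in \eqref{eq:Gamma}. It is a limit in $\nu$-measure of elements of $\mathcal S$. By dominated convergence, the infimum in \eqref{eq:Gamma} can be restricted to $\mathcal S$.

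Now use $\CVaR^\alpha[V]=\inf_{t\in\mathbb Q}\{t+\alpha^{-1}\int(V-t)_+\,dP_j\}$. Partial infima and integration against Borel kernels preserve lower semianalyticity \cite[Propositions 7.47 and 7.48]{Bertsekas}. By induction, each $V_i^*$ is lower semianalytic in $(x,\lambda)$, and so is the left side of \eqref{eq:accept} in $(x,\pi,u,s)$ for $s\in\mathcal S$. A nonnegative lower semianalytic objective has a universally measurable $\epsilon$-minimizer for each $\epsilon>0$ \cite[Proposition 7.50]{Bertsekas}. Apply this with $\epsilon=2^{i-1}$ on each set $\{2^i\le H<2^{i+1}\}$, $i\in\mathbb Z$, and with any $\epsilon$ on $\{H=0\}$.
\end{proof}

\end{document}
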